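\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\hypersetup{urlcolor=blue, citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}

\title[Exact posterior contraction for semilinear equations]{Exact posterior contraction for non-parametric state and drift estimation in semilinear stochastic heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the joint estimation of the state and an unknown drift function in a semilinear stochastic heat equation that is observed in white noise over a long time interval. For the linear equation in one space dimension, Reich and Rozdeba found that the posterior contracts at the same rate as in a stationary linear inverse problem. We prove that the exact nonlinear filter attains the stationary rate in any dimension and for every bounded Lipschitz nonlinearity, however large. For continuously differentiable nonlinearities, the two posteriors themselves agree to first order: their Wasserstein distance in the $L^2$ norm is of smaller order than the rate. This yields the leading constant in the contraction radius and the coverage of credible balls. We also prove a minimax lower bound, attain it adaptively without logarithmic loss, and bound the effect of the unknown drift on the state estimate.
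\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with estimating the state $u_t$ and the drift function $f^\ast$ in the semilinear stochastic heat equation
\begin{equation}\label{eq:SPDE}
\dd u_t=\big(\Delta u_t+\mathsf r(u_t)+\nabla\cdot\mathsf j(u_t)+f^\ast\big)\dd t+\Gamma^{1/2}\dd w_t,\qquad u_0=0,
\end{equation}
on a smooth bounded domain $\Omega\subset\mathbb R^d$ with zero Dirichlet boundary conditions. The state may be vector-valued. The reaction term $\mathsf r$, the flux $\mathsf j$ and the covariance $\Gamma$ of the model error are known. The only data are the measurements
\begin{equation}\label{eq:obs}
\dd y_t=u_t\,\dd t+\rho^{1/2}\dd v_t,\qquad y_0=0,
\end{equation}
where $\rho>0$ is fixed and $w$, $v$ are independent cylindrical Wiener processes.

\citet{RR20} treated the case $\Omega=(0,\pi)$, $\mathsf r=\mathsf j=0$, $\Gamma=\gamma I$. Their main theorem gives the posterior contraction rate $t^{-\min\{\alpha,\beta\}/(2\alpha+5)}$ for a Gaussian prior of regularity $\alpha$ and a drift of regularity $\beta$. This is the rate of the stationary linear inverse problem of \citet{KVZ11}. Their argument applies a slow manifold approximation to the Kalman--Bucy equations of each Fourier mode, and they name nonlinear equations, coverage of credible sets and adaptive priors as directions for further work. In the nonlinear problem the modes are coupled, the posterior is not Gaussian, and the likelihood has no closed form.

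The other results known to us omit at least one of three features of (\ref{eq:SPDE})--(\ref{eq:obs}): the nonlinearity, the measurement noise, or the model error. \citet{Yan20} studies linear evolution equations, and \citet{PR25} obtain information bounds for the coefficients of linear equations observed in noise. \citet{AG25} prove posterior contraction for the reaction function of a stochastic equation whose state is observed exactly. For deterministic nonlinear forward maps there is a large theory of contraction rates, Gaussian approximation and coverage; see \citet{Nickl23}, \citet{Spok19} and \citet{KSV24}. For hidden Markov models, posterior consistency is known in considerable generality \citep{DOR20}, and non-parametric rates are known for finitely many hidden states \citep{Vernet15}.

Our main result, Theorem \ref{thm:main}, strengthens the theorem of Reich and Rozdeba in two ways. First, the stationary rate holds for (\ref{eq:SPDE}) with any bounded Lipschitz $\mathsf r$ and $\mathsf j$. No smallness, monotonicity or gradient structure is required, and the prior is the same unscaled Gaussian prior, with any $\alpha,\beta>0$. Second, if $\mathsf r$ and $\mathsf j$ are continuously differentiable, the agreement of rates becomes an agreement of posterior distributions. The Wasserstein distance between the nonlinear posterior and the Gaussian posterior of the stationary problem is of smaller order than the rate. In particular, for $\alpha\le\beta$ the posterior concentrates near a sphere around $f^\ast$ whose radius is explicit and does not depend on $\mathsf r$, $\mathsf j$ or $\Gamma$. We then obtain results on coverage, state estimation, minimax optimality and adaptation.

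The proof starts from a change of measure which shifts the state in the high modes and the noise in the low modes. This device comes from the generalised couplings of ergodic theory \citep{HMS11,BKS20}. We use it to show that the high modes enter the likelihood almost as they do in the stationary problem. The low modes are identified with a deconvolution kernel in the sense of \citet{SC90}. Gaussian deconvolution is severely ill-posed, but a fixed accuracy turns out to be enough, because the resulting error is a small multiple of the parameter difference being tested. No stability property of the nonlinear filter is needed.

Section \ref{sec:math} sets up the model, and Section \ref{sec:stat} collects what we need about the stationary problem. The likelihood of the nonlinear problem is analysed in Section \ref{sec:lik}, and the main results follow in Sections \ref{sec:rates} and \ref{sec:adapt}. Section \ref{sec:ex} computes the constants in an example, and Section \ref{sec:concl} discusses limitations. A mixing lemma is proved in the Appendix.

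\section{Mathematical problem formulation}\label{sec:math}

Let $H$ be a real Hilbert space with orthonormal basis $(e_k)_{k\ge1}$. Let $P_m$ be the projection onto the first $m$ modes and $P_m^\perp=I-P_m$. With $Ae_k=\lambda_ke_k$ and $\Gamma e_k=\gamma_ke_k$, we consider
\begin{equation}\label{eq:model}
\dd u_t=\big(-Au_t+A^{1/2}N(u_t)+f\big)\dd t+\Gamma^{1/2}\dd w_t
\end{equation}
together with (\ref{eq:obs}), which is read mode by mode. Unless stated otherwise, $u_0=0$.

\begin{assumption}\label{ass:model}
We have $0<\lambda_1\le\lambda_2\le\dots$ and $\lambda_k\asymp k^p$ for some $p>0$. The $\gamma_k$ are positive and bounded, and $\sum_k\gamma_k\lambda_k^{a-1}<\infty$ for some $a>0$. The map $N:H\to H$ is bounded in norm by $B$ and has Lipschitz constant $L$.
\end{assumption}

Assumption \ref{ass:model} is in force throughout. The next one is used only where we say so.

\begin{assumption}\label{ass:C1}
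Each coordinate $N_k=\langle N,e_k\rangle:H\to\mathbb R$ is continuously Fr\'echet differentiable.
\end{assumption}

Equation (\ref{eq:SPDE}) corresponds to $H=L^2(\Omega;\mathbb R^l)$, $A=-\Delta$, $p=2/d$ and
\[
N(u)=A^{-1/2}\big(\mathsf r(u)+\nabla\cdot\mathsf j(u)\big).
\]
Since $A^{-1/2}\nabla\cdot$ is bounded on $L^2$, this map is bounded and Lipschitz when $\mathsf r$ and $\mathsf j$ are. If they are also $C^1$, then $N_k(u)=\lambda_k^{-1/2}\int_\Omega(\mathsf r(u)\cdot e_k-\mathsf j(u)\cdot\nabla e_k)$ has a G\^ateaux gradient which is continuous in $L^2$ by dominated convergence, so Assumption \ref{ass:C1} holds. Space-time white noise is allowed for $d=1$.

We use the parameter $\theta=A^{-1}f$. The mild form of (\ref{eq:model}) is
\begin{equation}\label{eq:mild}
u_s=e^{-sA}u_0+(I-e^{-sA})\theta+(\mathcal CN(u))_s+z_s,
\end{equation}
where
\[
(\mathcal CZ)_s=\int_0^sA^{1/2}e^{-(s-r)A}Z_r\,\dd r,\qquad z_s=\int_0^se^{-(s-r)A}\Gamma^{1/2}\dd w_r .
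\]
The Gaussian process $z$ has continuous paths in $H$, and $\sup_s\E\|z_s\|^2<\infty$ \citep{DZ14}. Picard iteration gives a unique solution for every $\theta\in H$. By the singular Gronwall inequality, two solutions driven by the same noise satisfy
\begin{equation}\label{eq:gronwall}
\sup_{r\le s}\|u_r-u_r'\|\le C_s\big(\|u_0-u_0'\|+\|\theta-\theta'\|\big).
\end{equation}
Write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the $L^2$ norm and inner product over the time interval $(0,t)$, and put
\[
\varepsilon_m=\int_0^\infty e^{\lambda_1s/2}\|A^{1/2}e^{-sA}P_m^\perp\|\,\dd s,\qquad m\ge0 .
\]
Then $\lambda_{m+1}^{-1/2}\le\varepsilon_m\le C\lambda_{m+1}^{-1/2}$, and
\begin{equation}\label{eq:conv}
\|P_m^\perp(\mathcal CZ)_s\|\le\varepsilon_m\sup_r\|Z_r\|,\qquad \|\mathcal CZ\|_t\le\|A^{-1/2}Z\|_t .
\end{equation}
The second bound is Young's inequality in each mode.

Probabilities under the parameter $\theta$ are denoted by $\Pb^\theta$, and those under the true value $\theta^\ast=A^{-1}f^\ast$ by $\Pb^\ast$. The laws of the observed path $y_{(0,t]}$ are mutually equivalent by Lemma \ref{lem:girsanov} below. Let $\ell(h)$ be a jointly measurable version of the log-likelihood ratio of $\theta^\ast+h$ against $\theta^\ast$. We write $\pi[g]=\int g\,\dd\pi$, and under such integrals $h$ always stands for $A^{-1}(f-f^\ast)$. For a prior $\pi_0$ on $H$, the drift marginal of the exact filter for $(u_t,f)$ is
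\begin{equation}\label{eq:bayes}
\pi_t(\dd f)=\frac{e^{\ell(h)}\,\pi_0(\dd f)}{\pi_0[e^{\ell(h)}]} .
\end{equation}

We denote by $W_1$ and $W_2$ the Wasserstein distances for the Hilbert norm, and by $\KL$ the relative entropy. Two facts about a Gaussian vector $X\sim\mathsf g$ in $H$, whose covariance has operator norm at most $\sigma$, will be used:
\begin{equation}\label{eq:gauss}
W_2(\nu,\mathsf g)^2\le2\sigma\,\KL(\nu\,|\,\mathsf g)\quad\text{for all }\nu,\qquad
\E\Big(\|X\|-\sqrt{\E\|X\|^2}\Big)^2\le2\sigma .
\end{equation}
The first is the inequality of \citet{Tal96}. In the second, the left side is at most $2\,\mathrm{Var}\|X\|$, and the Gaussian Poincar\'e inequality applies.

\section{Stationary drift estimation problem}\label{sec:stat}

Our benchmark is the linear problem with data
\[
\dd y_t^\circ=A^{-1}f^\ast\dd t+\rho^{1/2}\dd v_t,
\]
driven by the same measurement noise as (\ref{eq:obs}). Its log-likelihood ratio is
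\[
\ell^\circ(h)=\rho^{-1/2}\langle h,v_t\rangle-\frac{t}{2\rho}\|h\|^2 .
\]
The calculations in this section are standard; compare \citet{KVZ11} and \citet[Section 3]{RR20}.

\begin{assumption}\label{ass:prior}
Under $\pi_0$, the coefficients $\langle f,e_k\rangle$ are independent centred Gaussian variables with variances $k^{-2\alpha-1}$, where $\alpha>0$. The true drift, with coefficients $\mathcal F^\ast(k)$, belongs to
\[
\mathcal S_R^\beta=\Big\{f\in H:\ \sum_{k\ge m}\langle f,e_k\rangle^2\le R^2m^{-2\beta}\text{ for all }m\ge1\Big\}
\]
for some $\beta,R>0$.
\end{assumption}

The class $\mathcal S_R^\beta$ is compact and contains the Sobolev ball $\sum_kk^{2\beta}\langle f,e_k\rangle^2\le R^2$. We say that $f^\ast$ has \emph{exact regularity} $\beta$ if $\sum_{k\ge m}\mathcal F^\ast(k)^2\asymp m^{-2\beta}$, as for $\mathcal F^\ast(k)=k^{-\beta-1/2}$. From now on $t\ge1$. The constants $c,C>0$ may depend on the model and on $\alpha,\beta,R$, but not on $t$ or $f^\ast$. The phrase \emph{with high probability} means with $\Pb^\ast$-probability tending to one as $t\to\infty$, uniformly over $\mathcal S_R^\beta$. The symbol $o_{\rm P}$ is uniform in the same sense.

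Put $\kappa_k=tk^{-2\alpha-1}/(\rho\lambda_k^2)$. The stationary posterior $\pi_t^\circ$ is Gaussian with independent modes, whose means and variances are
\[
\overline F{}^\circ_t(k)=\frac{\kappa_k}{1+\kappa_k}\Big(\mathcal F^\ast(k)+\frac{\rho^{1/2}\lambda_k}{t}\langle e_k,v_t\rangle\Big),\qquad
\sigma_t^f(k)=\frac{k^{-2\alpha-1}}{1+\kappa_k}.
\]
The frequentist variance of $\overline F{}^\circ_t(k)$ is $p_t^f(k)=\sigma_t^f(k)\kappa_k/(1+\kappa_k)$. The \emph{stationary radius} $\phi_t$ is defined by
\begin{equation}\label{eq:phi}
\phi_t^2=\sum_k\sigma_t^f(k)+\sum_kp_t^f(k)+\mathsf b_t^2,\qquad
\mathsf b_t^2=\sum_k\frac{\mathcal F^\ast(k)^2}{(1+\kappa_k)^2}.
\end{equation}
The relevant scales are
\begin{equation}\label{eq:scales}
D=2\alpha+2p+1,\quad n=\lceil t^{1/D}\rceil,\quad r_t=t^{-\min\{\alpha,\beta\}/D},\quad I_t=n^{2\alpha+1-2\min\{\alpha,\beta\}} .
\end{equation}
They satisfy $I_t\ge n$, $t\lambda_n^{-2}\asymp n^{2\alpha+1}\asymp I_t/r_t^2$ and $I_t/t\asymp n^{-2p}r_t^2$. For $h$ in the domain of $A$ we also set
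\[
U_m(h)=t\lambda_m^{-2}\|P_m^\perp Ah\|^2,\qquad V_m(h)=t\|h\|^2+t\lambda_m^{-2}\|Ah\|^2 .
\]

\begin{lemma}\label{lem:stat}
Under Assumption \ref{ass:prior} the following hold.
\begin{enumerate}
\item[(a)] $\max_k\sigma_t^f(k)\le Cn^{-2\alpha-1}=o(r_t^2)$, and $\sum_k\sigma_t^f(k)\asymp\sum_k(\sigma_t^f(k)-p_t^f(k))\asymp n^{-2\alpha}$.
\item[(b)] $\mathsf b_t\le Cr_t$. If $\alpha<\beta$, then $\mathsf b_t=o(r_t)$. If $\alpha\ge\beta$ and $f^\ast$ has exact regularity $\beta$, then $\mathsf b_t\asymp r_t$. Hence $\phi_t\le Cr_t$, and $\phi_t\asymp r_t$ if $\alpha\le\beta$ or $f^\ast$ has exact regularity $\beta$.
\item[(c)] $\pi_t^\circ[t\|h\|^2]\le CI_t$ with high probability.
\item[(d)] $\pi_0[e^{-at\|h\|^2}]\ge e^{-C_aI_t}$ for every $a>0$, and $\pi_0[e^{cU_n(h)}]\le e^{CI_t}$ for some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\kappa_k\asymp(n/k)^D$. This gives (a), as well as $\sum_k\log(1+\kappa_k)\le Cn$. Summation over dyadic blocks shows that
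\[
\sum_k\min\{1,k/n\}^{2\alpha+1}\mathcal F^\ast(k)^2\le C_{\beta'}n^{-2\beta'}\qquad\text{if }\beta'\le\beta\text{ and }\beta'<\alpha+\tfrac12 .
\]
The upper bounds in (b) follow, and so does
\begin{equation}\label{eq:sum}
\sum_k\frac{t\lambda_k^{-2}\mathcal F^\ast(k)^2}{1+\kappa_k}\le CI_t .
\end{equation}
The lower bound in (b) comes from the terms $k\ge n$.

With the standard Gaussian variables $\zeta_k=t^{-1/2}\langle e_k,v_t\rangle$,
\[
\pi_t^\circ[t\|h\|^2]\le\sum_k\Big(\frac{\rho\kappa_k}{1+\kappa_k}+\frac{2t\lambda_k^{-2}\mathcal F^\ast(k)^2}{(1+\kappa_k)^2}+\frac{2\rho\kappa_k^2\zeta_k^2}{(1+\kappa_k)^2}\Big).
\]
The right side has mean at most $CI_t$ and variance at most $Cn$, which proves (c).

If $s_k$ denotes the prior variance of $\langle\theta,e_k\rangle$, then
\begin{equation}\label{eq:laplace}
-\log\pi_0[e^{-at\|h\|^2}]=\sum_k\Big(\frac12\log(1+2ats_k)+\frac{at\lambda_k^{-2}\mathcal F^\ast(k)^2}{1+2ats_k}\Big).
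\end{equation}
Since $ts_k=\rho\kappa_k$, this is at most $C_aI_t$ by (\ref{eq:sum}). Finally, under $\pi_0$ we have $U_n(h)\le CI_t+C\sum_{k>n}(n/k)^{2\alpha+1}X_k^2$ with independent standard Gaussian $X_k$. These weights are at most one and sum to $O(n)$, which gives the last claim.
\end{proof}

\section{Time-dependent state and drift estimation}\label{sec:dyn}

We turn to the nonlinear model. We first compare $\ell$ with $\ell^\circ$ and construct tests, without reference to a prior, and then draw conclusions for the posterior.

\subsection{Analysis of the filtering likelihood}\label{sec:lik}

In this subsection $\theta^\ast$ ranges over the compact set $\Theta=A^{-1}\mathcal S_R^\beta$.

Call $K\ge1$ \emph{admissible} if $L\varepsilon_K\le1/2$. Let $u$ solve (\ref{eq:mild}) with an arbitrary parameter $\theta$ and initial condition $u_0$. For admissible $K$ and $x,h\in H$, define
\begin{subequations}\label{eq:shift}
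\begin{align}
\xi_s&=e^{-sA}x+(I-e^{-sA})P_K^\perp h+P_K^\perp\,\mathcal C\big(N(u+\xi)-N(u)\big)_s,\label{eq:xi}\\
a_s&=AP_Kh+A^{1/2}P_K\big(N(u_s+\xi_s)-N(u_s)\big),
\end{align}
\end{subequations}
and
\[
b_s=(\Gamma^{-1/2}a_s,\ \rho^{-1/2}\xi_s),\qquad
\Lambda=\exp\Big(\int_0^t\langle b_s,\dd(w_s,v_s)\rangle-\frac12\|b\|_t^2\Big).
\]

\begin{lemma}\label{lem:girsanov}
Equation (\ref{eq:xi}) has a unique bounded solution. It is adapted, and
\[
\|\xi_s\|\le2e^{-\lambda_1s/2}\|x\|+2\|P_K^\perp h\|,\qquad \|b\|_t^2\le C_K(\|x\|^2+t\|h\|^2),
\]
where $C_K$ does not depend on $\theta$ or $u_0$. Under $\Lambda\cdot\Pb^\theta$, the pair $(u+\xi,y)$ has on $[0,t]$ the law of the model with parameter $\theta+h$ and initial condition $u_0+x$. For all real $q$,
\begin{equation}\label{eq:moments}
\E^\theta\Lambda^q\le\exp\Big(\tfrac12|q(q-1)|\,C_K(\|x\|^2+t\|h\|^2)\Big).
\end{equation}
\end{lemma}

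\begin{proof}
Since $L\varepsilon_K\le1/2$, the right side of (\ref{eq:xi}) is a contraction in the supremum norm and preserves the stated bound on $\xi$. The bound on $b$ follows because $a_s$ lies in the finite-dimensional space $P_KH$. By Girsanov's theorem, $(\tilde w,\tilde v)=(w,v)-\int_0^\cdot b_s\,\dd s$ is a pair of independent cylindrical Wiener processes under $\Lambda\cdot\Pb^\theta$, and the law of $u_0$ is unchanged. Adding (\ref{eq:mild}) and (\ref{eq:xi}) gives
\[
u_s+\xi_s=e^{-sA}(u_0+x)+(I-e^{-sA})(\theta+h)+(\mathcal CN(u+\xi))_s+z_s-\int_0^se^{-(s-r)A}a_r\,\dd r .
\]
The last two terms form the stochastic convolution of $\tilde w$. Moreover, $\dd y_s=(u_s+\xi_s)\dd s+\rho^{1/2}\dd\tilde v_s$. This identifies the law. Finally, $\Lambda^q$ is an exponential martingale multiplied by $\exp(q(q-1)\|b\|_t^2/2)$.
\end{proof}

Unless stated otherwise, $K$ is the smallest admissible integer, and $C_\ast=\max\{C_K,1/\rho\}$ for this $K$. When $\theta=\theta^\ast$ and $u_0=x=0$, we write $\xi^h,a^h,b^h,\Lambda^h$. The lemma and Jensen's inequality give
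\begin{equation}\label{eq:lik}
e^{\ell(h)}=\E^\ast[\Lambda^h\,|\,y_{(0,t]}],\qquad
\E^\ast e^{q\ell(h)}\le e^{q(q-1)C_\ast t\|h\|^2/2}\quad\text{for }q\notin(0,1).
\end{equation}
The moment bound also holds for $\ell^\circ$.

Next we need ergodic properties of the signal. Let $\mathcal H=L^2(0,1;H)$, and let $u^{(s)}=(u_{s+r})_{0\le r\le1}\in\mathcal H$ be the segment of the path that starts at time $s$.

\begin{lemma}\label{lem:mix}
For each $\theta\in H$, equation (\ref{eq:mild}) has an invariant law $\mu_\theta$ with $\int\|x\|\,\mu_\theta(\dd x)\le\|\theta\|+C$. Let $\nu_\theta$ be the law of $u^{(0)}$ when $u_0\sim\mu_\theta$. The following hold with constants independent of $\theta,\theta'\in H$.
\begin{enumerate}
\item[(a)] $W_1(\mu_\theta,\mu_{\theta'})+W_1(\nu_\theta,\nu_{\theta'})\le C_0\|\theta-\theta'\|$.
\item[(b)] If $u_0\sim\mu$, then $W_1(\mathrm{Law}(u^{(s)}),\nu_\theta)\le Ce^{-cs}W_1(\mu,\mu_\theta)$.
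\item[(c)] If $u_0=0$ and $S=\sum_{j=0}^{m-1}\Psi_j(u^{(j)})$ with $1$-Lipschitz $\Psi_j:\mathcal H\to\mathbb R$, then $\E^\theta e^{q(S-\E^\theta S)}\le e^{Cq^2m}$ for all real $q$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Part (c) applies in particular to $S=\int_0^t\psi_s(u_s)\,\dd s$ with $1$-Lipschitz $\psi_s:H\to\mathbb R$ and $m=\lceil t\rceil$.

\subsubsection{The high Fourier modes}

The error made by treating all modes above $J$ as in the stationary problem is
\begin{equation}\label{eq:rem}
\mathcal R_J(h)=\ell(h)-\ell(P_Jh)-\ell^\circ(P_J^\perp h).
\end{equation}
The essential feature of the next bound is that its right side does not depend on $q$.

\begin{lemma}\label{lem:high}
Let Assumption \ref{ass:C1} hold. For every $q\ge1$ there are $J\in\mathbb N$ and $\delta,t_1>0$ such that
\[
\E^\ast e^{q|\mathcal R_J(h)|}\le2e^{(C_\ast+1)t\|h\|^2}\qquad\text{for all }\|h\|\le\delta,\ t\ge t_1,\ \theta^\ast\in\Theta .
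\]
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$, to be chosen in terms of $q$. In this proof $C$ does not depend on $q,\eta,J,\delta$.

\emph{Step 1: choice of $J$.} By (\ref{eq:mild}), for $m\ge0$,
\[
\E^\ast\|P_m^\perp u_s\|^2\le3\Big(\|P_m^\perp\theta^\ast\|^2+B^2\varepsilon_m^2+\sum_{k>m}\frac{\gamma_k}{2\lambda_k}\Big).
\]
This tends to zero uniformly in $s$ and $\theta^\ast$, so the laws of the $u_s$ are tight. Choose a compact set $\mathcal K$ with $\Pb^\ast(u_s\notin\mathcal K)\le\eta^2$ for all $s$ and $\theta^\ast$, and choose $m$ with $\lambda_{m+1}^{-1/2}\le\eta$. The gradients $\nabla N_k$ are continuous and map $\mathcal K$ to compact sets. Hence there are $J\ge K$ and $\delta_0>0$ such that $\varepsilon_J\le\eta$ and
\[
\sum_{k\le m}\lambda_k^{-1}\|P_J^\perp\nabla N_k(x)\|^2\le\eta^2\qquad\text{whenever }\mathrm{dist}(x,\mathcal K)\le2\delta_0 .
\]
Put $\chi(x)=\min\{1,\mathrm{dist}(x,\mathcal K)/\delta_0\}$. If $P_Jg=0$ and $\|x'\|+\|g\|\le\delta_0$, then for every $x\in H$
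\begin{equation}\label{eq:weak}
\big\|A^{-1/2}\big(N(x+x'+g)-N(x+x')\big)\big\|^2\le C(\eta^2+\chi(x))\|g\|^2 .
\end{equation}
Indeed, for $\chi(x)=1$ this is the Lipschitz bound. For $\chi(x)<1$ we use the mean value theorem in the modes $k\le m$ and the Lipschitz bound in the others.

Let $\Upsilon=\eta^2t+\int_0^t\chi(u_s)\,\dd s$, so that $\E^\ast\Upsilon\le2\eta^2t$. By Lemma \ref{lem:mix}(c), there is $\tau_0=\tau_0(\eta)>0$ such that
\begin{equation}\label{eq:occupation}
\E^\ast e^{\tau\Upsilon}\le\exp\big(2\tau\eta^2t+C\tau^2t/\delta_0^2\big)\le e^{3\tau\eta^2t}\qquad\text{for }0\le\tau\le\tau_0 .
\end{equation}

\emph{Step 2: comparison of the Girsanov densities.} Let $\|h\|\le\delta\le\delta_0/3$ and $t\ge t_1=\eta^{-2}$. Write $h'=P_Jh$, $g=P_J^\perp h$ and $g_s=(I-e^{-sA})g$, and set
\begin{gather*}
\zeta_s=\xi^h_s-\xi^{h'}_s-g_s,\qquad Z_s=N(u_s+\xi_s^h)-N(u_s+\xi_s^{h'}),\\
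Z_s'=N(u_s+\xi_s^{h'}+g_s)-N(u_s+\xi_s^{h'}).
\end{gather*}
By (\ref{eq:shift}), $\zeta=P_K^\perp\mathcal CZ$ and $a^h-a^{h'}=A^{1/2}P_KZ$. Since $\|Z_s-Z'_s\|\le L\|\zeta_s\|$ and $L\lambda_{K+1}^{-1/2}\le1/2$, we obtain from (\ref{eq:conv})
\[
\|\zeta\|_t\le\|A^{-1/2}Z'\|_t+\tfrac12\|\zeta\|_t,\qquad
\|a^h-a^{h'}\|_t\le\lambda_K\|A^{-1/2}Z'\|_t+L\lambda_K^{1/2}\|\zeta\|_t .
\]
By (\ref{eq:weak}), $\|A^{-1/2}Z'\|_t^2\le C\|h\|^2\Upsilon$. Also $\int_0^t\|g-g_s\|^2\dd s\le C\|h\|^2$ and $\Upsilon\ge1$. With the constant process $b^\circ=(0,\rho^{-1/2}g)$, it follows that
\[
\hat b=b^h-b^{h'}-b^\circ\qquad\text{satisfies}\qquad\|\hat b\|_t^2\le C\|h\|^2\Upsilon .
\]
Expanding $\|b^h\|_t^2$ gives $\log\Lambda^h=\log\Lambda^{h'}+\ell^\circ(g)+S_1+S_2$, where
\[
S_1=\int_0^t\langle\hat b_s,\dd(w_s,v_s)\rangle,\qquad
S_2=-\tfrac12\|\hat b\|_t^2-\langle\hat b,b^{h'}+b^\circ\rangle_t-\langle b^{h'},b^\circ\rangle_t .
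\]
The last inner product involves only $P_J^\perp\xi^{h'}$, and $\|P_J^\perp\xi_s^{h'}\|\le2L\varepsilon_J\|h\|$ by (\ref{eq:xi}). Since $\eta^2t\le\Upsilon$,
\[
|S_2|\le C\|h\|^2\big(\Upsilon+\sqrt{t\Upsilon}+\eta t\big)\le C\|h\|^2\Upsilon/\eta .
\]
The Cauchy--Schwarz inequality gives $\E^\ast e^{q'S_1}\le(\E^\ast e^{2q'^2\|\hat b\|_t^2})^{1/2}$. If $\delta$ is small enough in terms of $q$ and $\eta$, then (\ref{eq:occupation}) applies, and
\begin{equation}\label{eq:small}
\E^\ast e^{q'S_i}\le\exp(Cq^2\eta\,t\|h\|^2)\qquad\text{for }|q'|\le24q,\ i=1,2 .
\end{equation}

\emph{Step 3: an observable version of $\ell^\circ(g)$.} Let $S_3=\rho^{-1}\int_0^t\langle g,u_s-\E^\ast u_s\rangle\,\dd s$. Then $\ell^\circ(g)+S_3$ differs from $\rho^{-1}\langle g,y_t\rangle$ by a constant, so it is a function of the data. By (\ref{eq:mild}) and Fubini's theorem, $\rho S_3$ is the centred version of
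\[
\int_0^t\langle A^{-1/2}g_{t-r},N(u_r)\rangle\,\dd r+\int_0^t\langle\Gamma^{1/2}A^{-1}g_{t-r},\dd w_r\rangle .
\]
Here $\|A^{-1/2}g_{t-r}\|\le\eta\|h\|$. Lemma \ref{lem:mix}(c) applies to the first integral, and the second is Gaussian with variance at most $C\eta^2t\|h\|^2$. Hence (\ref{eq:small}) holds for $i=3$ as well. Now fix $\eta$ with $Cq^2\eta\le1$ and put $S=S_1+S_2-S_3$. H\"older's inequality yields
\[
\E^\ast e^{\pm8qS}\le e^{t\|h\|^2},\qquad \E^\ast e^{\pm2qS_3}\le e^{t\|h\|^2}.
\]

\emph{Step 4: conditioning on the data.} Let $\E'$ denote expectation under $\Lambda^{h'}\cdot\Pb^\ast$. We have $\Lambda^h=e^{\ell^\circ(g)+S_3}\Lambda^{h'}e^S$, so (\ref{eq:lik}) and Bayes' rule give
\[
\mathcal R_J(h)=S_3+\tilde S,\qquad \tilde S=\log\E'[e^S\,|\,y_{(0,t]}].
\]
By the conditional Jensen inequality, the Cauchy--Schwarz inequality and (\ref{eq:moments}),
\[
\E'e^{4q|\tilde S|}\le\E^\ast\big[\Lambda^{h'}(e^{4qS}+e^{-4qS})\big]\le2e^{(C_\ast+1)t\|h\|^2/2}.
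\]
Therefore
\[
\E^\ast e^{2q|\tilde S|}\le\big(\E'e^{4q|\tilde S|}\big)^{1/2}\big(\E^\ast[1/\Lambda^{h'}]\big)^{1/2}\le2e^{(C_\ast+1)t\|h\|^2}.
\]
Combining this with $\E^\ast e^{2q|S_3|}\le2e^{t\|h\|^2}$ by the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsubsection{The low Fourier modes}

In the low modes the nonlinearity is not a small perturbation, and we must show that it cannot hide a change of drift. For $\omega\in\mathcal H$ let
\[
\mathcal A(\omega)=\int_0^1\omega_r\,\dd r,\qquad G(\omega)=\int_0^1N(\omega_r)\,\dd r,
\]
and for $\Psi:\mathcal H\to H$ write $\Delta_h\Psi=\nu_{\theta^\ast+h}[\Psi]-\nu_{\theta^\ast}[\Psi]$. Taking expectations in (\ref{eq:mild}) under the invariant law gives $\nu_\theta[\mathcal A]=\theta+A^{-1/2}\nu_\theta[G]$. Thus
\begin{equation}\label{eq:balance}
h=\Delta_h\mathcal A-A^{-1/2}\Delta_hG .
\end{equation}
The first term can be estimated from the data directly. For the second we approximate $G$ by functionals that have bounded unbiased estimators.

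Fix an orthonormal basis $(\varphi_i)$ of $\mathcal H$. Identify the span of its first $m$ elements with $\mathbb R^m$, and let $[\omega]_m$ be the projection of $\omega$ onto this span. Choose a Schwartz probability density $Q_m$ on $\mathbb R^m$ with compactly supported Fourier transform and first absolute moment at most $1/m$. Define
\[
G_m(\omega)=(G|_{\mathbb R^m}\ast Q_m)([\omega]_m).
\]
Each $G_m$ is bounded by $B$ and $L$-Lipschitz, and $G_m\to G$ pointwise. Dividing Fourier transforms shows that $Q_m$ is the convolution of the ${\rm N}(0,\rho I_m)$ density with a real Schwartz function $\tilde Q_m$. The function $\Phi_m=G|_{\mathbb R^m}\ast\tilde Q_m$ is bounded. Given $u$, the observable vectors
\[
Y^{(j)}=\Big(\int_0^1\langle\varphi_i(r),\dd y_{j+r}\rangle\Big)_{i\le m},\qquad j=0,1,\dots,
\]
are independent with laws ${\rm N}([u^{(j)}]_m,\rho I_m)$. Consequently
\begin{equation}\label{eq:unbiased}
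\E^\theta[\Phi_m(Y^{(j)})\,|\,u]=G_m(u^{(j)}).
\end{equation}
The bound on $\Phi_m$ may grow very fast with $m$. This does no harm, because one value of $m$ serves for all $h$.

\begin{lemma}\label{lem:low}
There are $m_0$ and $C$ such that
\[
\|h\|\le C\big(\|\Delta_h\mathcal A\|+\|\Delta_hG_{m_0}\|\big)\qquad\text{for all }h\in H,\ \theta^\ast\in\Theta .
\]
\end{lemma}

\begin{proof}
If $\|h\|\ge4B\lambda_1^{-1/2}$, then (\ref{eq:balance}) gives $\|h\|\le2\|\Delta_h\mathcal A\|$. Suppose that $\|h\|<4B\lambda_1^{-1/2}$. In this proof $K$ is an admissible integer with $2C_0^2L^2\lambda_{K+1}^{-1/2}\le\lambda_1^{1/2}/4$. By (\ref{eq:balance}) and Lemma \ref{lem:mix}(a),
\[
\|P_K^\perp h\|\le\|\Delta_h\mathcal A\|+C_0L\lambda_{K+1}^{-1/2}\|h\| .
\]
The map $\Psi_m=G-G_m$ is $2L$-Lipschitz for every $m$, so
\begin{equation}\label{eq:low1}
\|\Delta_h\Psi_m-\Delta_{P_Kh}\Psi_m\|\le2LC_0\|P_K^\perp h\|\le2LC_0\|\Delta_h\mathcal A\|+\tfrac14\lambda_1^{1/2}\|h\| .
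\end{equation}

To bound $\Delta_{P_Kh}\Psi_m$, let $u$ be the stationary solution with parameter $\theta^\ast$. Apply Lemma \ref{lem:girsanov} on $[0,s+1]$ with $x=0$ and perturbation $P_Kh$. Then $\xi=0$, so under the new measure $u$ itself is the solution with parameter $\theta^\ast+P_Kh$ and initial law $\mu_{\theta^\ast}$. Write
\[
\Delta_{P_Kh}\Psi_m=\big(\nu_{\theta^\ast+P_Kh}[\Psi_m]-\E[\Lambda\Psi_m(u^{(s)})]\big)+\E[(\Lambda-1)\Psi_m(u^{(s)})].
\]
Lemma \ref{lem:mix}(a),(b) and (\ref{eq:moments}) give, with $C$ independent of $m$ and $s$,
\[
\|\Delta_{P_Kh}\Psi_m\|\le Ce^{-cs}\|h\|+\big(e^{C_K(s+1)\|h\|^2}-1\big)^{1/2}\,\nu_{\theta^\ast}\big[\|\Psi_m\|^2\big]^{1/2}.
\]
The functions $\theta\mapsto\nu_\theta[\|\Psi_m\|]$ are uniformly Lipschitz and tend to zero pointwise, hence uniformly on $\Theta$. Also $\|\Psi_m\|\le2B$. Since $\|h\|$ is bounded, the factor $(e^{C_K(s+1)\|h\|^2}-1)^{1/2}$ is at most $C_{K,s}\|h\|$. We can therefore choose first $s$ and then $m=m_0$, independently of $h$ and $\theta^\ast$, such that
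\begin{equation}\label{eq:low2}
\|\Delta_{P_Kh}\Psi_{m_0}\|\le\tfrac14\lambda_1^{1/2}\|h\| .
\end{equation}
Insert $G=G_{m_0}+\Psi_{m_0}$ into (\ref{eq:balance}) and use (\ref{eq:low1}) and (\ref{eq:low2}). The result is
\[
\|h\|\le C\|\Delta_h\mathcal A\|+\lambda_1^{-1/2}\|\Delta_hG_{m_0}\|+\tfrac12\|h\|. \qedhere
\]
\end{proof}

A covering argument of the usual kind \citep[Chapter 8]{GV17} turns this stability estimate into a test.

\begin{lemma}\label{lem:test}
There are $c,C,t_0>0$ with the following property. For $t\ge t_0$, $m\ge1$ and $\theta^\ast\in\Theta$, there is an event $\mathcal G_m$, determined by $y_{(0,t]}$, such that $\Pb^\ast(\mathcal G_m)\ge1-e^{-m}$ and
\[
\Pb^{\theta^\ast+h}(\mathcal G_m)\le\exp\big(Cm+CU_m(h)-cV_m(h)\big)
\]
for every $h$ in the domain of $A$.
\end{lemma}

\begin{proof}
First fix $g\in H$ with $t\|g\|^2\ge1$. By Lemma \ref{lem:low} there are unit vectors $g_1,g_2$ such that $\Psi=\langle g_1,\mathcal A\rangle+\langle g_2,G_{m_0}\rangle$ satisfies $\nu_{\theta^\ast+g}[\Psi]-\nu_{\theta^\ast}[\Psi]\ge c\|g\|$. Consider the statistic
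\[
T=\sum_{j=0}^{\lfloor t\rfloor-1}\Big(\langle g_1,y_{j+1}-y_j\rangle+\langle g_2,\Phi_{m_0}(Y^{(j)})\rangle\Big).
\]
By (\ref{eq:unbiased}), $\E^\theta[T\,|\,u]=\sum_j\Psi(u^{(j)})$. Given $u$, the summands of $T$ are independent, and each is the sum of a Gaussian variable with variance $\rho$ and a bounded variable. Together with Lemma \ref{lem:mix}(c), this gives $\E^\theta e^{q(T-\E^\theta T)}\le e^{Cq^2t}$ for all $\theta$ and $q$. By Lemma \ref{lem:mix}(b),
\[
\E^{\theta^\ast+g}T-\E^\ast T\ge c\lfloor t\rfloor\|g\|-C(1+\|g\|)\ge c't\|g\|\qquad\text{for }t\ge t_0,
\]
because $t\|g\|\ge t^{1/2}$. Let $\mathcal E_g$ be the event that $T$ lies below the midpoint of these two means. Chernoff's bound gives
\[
\Pb^\ast(\mathcal E_g^c)\le e^{-ct\|g\|^2},\qquad\Pb^{\theta^\ast+g}(\mathcal E_g)\le e^{-ct\|g\|^2}.
\]

Let $\mathcal G_m$ be the intersection of the $\mathcal E_g$ over all points $g$ of the lattice $t^{-1/2}\mathbb Z^m\subset P_mH$ with $t\|g\|^2\ge Mm$. For a large constant $M\ge1$,
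\[
\Pb^\ast(\mathcal G_m^c)\le e^{-cMm/2}\Big(\sum_{j\in\mathbb Z}e^{-cj^2/2}\Big)^m\le e^{-m}.
\]
Every lattice point satisfies $\Pb^{\theta^\ast+g}(\mathcal G_m)\le e^{cMm-ct\|g\|^2}$. Given $h$, choose a lattice point with $t\|h-g\|^2\le m+t\|P_m^\perp h\|^2\le m+U_m(h)$. Lemma \ref{lem:girsanov} at $\theta=\theta^\ast+g$ and the Cauchy--Schwarz inequality yield
\[
\Pb^{\theta^\ast+h}(\mathcal G_m)\le\Pb^{\theta^\ast+g}(\mathcal G_m)^{1/2}\,e^{C_\ast t\|h-g\|^2/2}.
\]
The claim follows from $\|g\|^2\ge\|h\|^2/2-\|h-g\|^2$ and $V_m(h)\le2t\|h\|^2+U_m(h)$.
\end{proof}

\subsection{Asymptotic rates for the semilinear stochastic heat equation}\label{sec:rates}

Recall that $r_t=t^{-\min\{\alpha,\beta\}/(2\alpha+2p+1)}$. Neither the stationary posterior $\pi_t^\circ$ nor its radius $\phi_t$ in (\ref{eq:phi}) depends on $N$ or $\Gamma$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:prior} hold, with any $\alpha,\beta>0$.
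\begin{enumerate}
\item[(i)] There is a constant $M$ such that, with high probability,
\[
\pi_t\big[\|f-f^\ast\|^2\big]\le M^2r_t^2\qquad\text{and}\qquad\pi_t\big(\|f-f^\ast\|>Mr_t\big)\le e^{-I_t}.
\]
\item[(ii)] If Assumption \ref{ass:C1} also holds, then
\begin{equation}\label{eq:main}
W_2(\pi_t,\pi_t^\circ)=o_{\rm P}(r_t)\qquad\text{and}\qquad\pi_t\big[(\|f-f^\ast\|-\phi_t)^2\big]=o_{\rm P}(r_t^2).
\end{equation}
In particular, if $\alpha\le\beta$ or if $f^\ast$ has exact regularity $\beta$, then for every $\eta>0$
\[
\E^\ast\,\pi_t\big((1-\eta)\phi_t\le\|f-f^\ast\|\le(1+\eta)\phi_t\big)\to1\qquad\text{as }t\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: normalising constants.} Apply Jensen's inequality to the probability measure proportional to $e^{-C_\ast t\|h\|^2}\pi_0$, and use (\ref{eq:lik}) with $q=-1$. For any prior this gives
\begin{equation}\label{eq:evidence}
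\E^\ast\frac1{\pi_0[e^{\ell(h)}]}\le\frac{\E^\ast\pi_0[e^{-\ell(h)-2C_\ast t\|h\|^2}]}{\pi_0[e^{-C_\ast t\|h\|^2}]^2}\le\frac1{\pi_0[e^{-C_\ast t\|h\|^2}]}.
\end{equation}
The same argument applies with $\ell(P_Jh)$ or $\ell^\circ(P_J^\perp h)$ in place of $\ell(h)$. By Lemma \ref{lem:stat}(d) and Markov's inequality, for each $J$ we have with high probability
\begin{equation}\label{eq:three}
\min\big\{\pi_0[e^{\ell(h)}],\ \pi_0[e^{\ell(P_Jh)}],\ \pi_0[e^{\ell^\circ(P_J^\perp h)}]\big\}\ge e^{-CI_t}.
\end{equation}
Here and in the rest of the proof, $c$ and $C$ depend neither on $J$ nor on the number $q$ introduced below.

\emph{Step 2: proof of (i).} A probability bounded by $e^x$ is also bounded by $e^{sx}$ for $s\in(0,1]$. Apply this to Lemma \ref{lem:test} with $m=n$, taking $s$ so small that Lemma \ref{lem:stat}(d) applies. We obtain
\[
\E^\ast\Big[1_{\mathcal G_n}\pi_0\big[e^{\ell(h)+scV_n(h)}\big]\Big]
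=\pi_0\big[\Pb^{\theta^\ast+h}(\mathcal G_n)e^{scV_n(h)}\big]\le e^{sCn}\pi_0\big[e^{sCU_n(h)}\big]\le e^{CI_t}.
\]
Since $U_n(P_Jh)\le U_n(h)$, this remains true with $P_Jh$ in place of $h$. Markov's inequality and (\ref{eq:three}) show that, with high probability,
\begin{equation}\label{eq:expmoment}
\pi_t\big[e^{cV_n(h)}\big]\le e^{CI_t},\qquad
\frac{\pi_0[e^{\ell(P_Jh)+cV_n(P_Jh)}]}{\pi_0[e^{\ell(P_Jh)}]}\le e^{CI_t}.
\end{equation}
We have $V_n(h)\ge cI_t\|f-f^\ast\|^2/r_t^2$. The first bound in (\ref{eq:expmoment}) therefore implies (i), and also
\begin{equation}\label{eq:fourth}
\pi_t\big[\|f-f^\ast\|^4\big]\le Cr_t^4 .
\end{equation}

\emph{Step 3: an entropy bound.} Fix $q\ge2$, and take $J,\delta,t_1$ from Lemma \ref{lem:high} for the exponent $3q$. Define the probability measure
\[
\hat\pi(\dd f)\propto e^{\ell(P_Jh)+\ell^\circ(P_J^\perp h)}\,\pi_0(\dd f).
\]
Under $\hat\pi$, the components $P_Jf$ and $P_J^\perp f$ are independent, and the second has the same law as under $\pi_t^\circ$. The second bound in (\ref{eq:expmoment}), Jensen's inequality and Lemma \ref{lem:stat}(c) give $\hat\pi[t\|h\|^2]\le CI_t$ with high probability. Hence there is $M_1$, independent of $q$ and $J$, such that the set $\mathcal D=\{f:t\|h\|^2\le M_1I_t\}$ satisfies
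\[
\hat\pi(\mathcal D)\ge\tfrac12,\qquad\pi_t(\mathcal D^c)\le e^{-I_t}
\]
with high probability. Since $I_t/t\to0$, we have $\|h\|\le\delta$ on $\mathcal D$ for large $t$. H\"older's inequality, (\ref{eq:lik}) and Lemma \ref{lem:high} then give
\[
\E^\ast\exp\big(\ell(P_Jh)+\ell^\circ(P_J^\perp h)+q|\mathcal R_J(h)|\big)\le e^{CI_t}\qquad\text{on }\mathcal D .
\]
Integrate over $\mathcal D$ with respect to $\pi_0$ and apply Markov's inequality. The normalising constant of $\hat\pi$ is the product of the last two terms in (\ref{eq:three}), so with high probability
\[
\hat\pi\big[e^{q|\mathcal R_J|}\,\big|\,\mathcal D\big]\le e^{CI_t}.
\]
By (\ref{eq:bayes}) and (\ref{eq:rem}), the measure $\tilde\pi=\pi_t(\cdot\,|\,\mathcal D)$ has a density proportional to $e^{\mathcal R_J}$ with respect to $\hat\pi(\cdot\,|\,\mathcal D)$. Repeated use of Jensen's inequality gives
\begin{equation}\label{eq:KL}
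\begin{split}
\KL(\tilde\pi\,|\,\hat\pi)&\le\log2+\log\frac{\hat\pi[e^{2\mathcal R_J}\,|\,\mathcal D]}{\hat\pi[e^{\mathcal R_J}\,|\,\mathcal D]^2}\\
&\le\log2+\frac4q\log\hat\pi\big[e^{q|\mathcal R_J|}\,\big|\,\mathcal D\big]\le\log2+\frac{CI_t}q .
\end{split}
\end{equation}

\emph{Step 4: proof of (ii).} Relative entropy does not increase when we pass to the marginal of $P_J^\perp f$. For this marginal, $\hat\pi$ coincides with the Gaussian measure $\pi_t^\circ$, whose covariance has norm at most $Cr_t^2/I_t$ by Lemma \ref{lem:stat}(a). By (\ref{eq:gauss}) and (\ref{eq:KL}), the high modes of $\tilde\pi$ and $\pi_t^\circ$ can be coupled at quadratic cost at most $Cr_t^2(I_t^{-1}+q^{-1})$. Extend this to any coupling of $\tilde\pi$ and $\pi_t^\circ$. Since $\|P_J(f-f^\ast)\|\le\lambda_J\|h\|$, the low modes cost at most $C\lambda_J^2I_t/t$, by the definition of $\mathcal D$ and Lemma \ref{lem:stat}(c). Thus
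\[
W_2(\tilde\pi,\pi_t^\circ)^2\le Cr_t^2\big(I_t^{-1}+q^{-1}+\lambda_J^2n^{-2p}\big).
\]
To compare $\pi_t$ with $\tilde\pi$ we move only the mass outside $\mathcal D$. By (\ref{eq:fourth}),
\[
W_2(\pi_t,\tilde\pi)^2\le2\pi_t\big[1_{\mathcal D^c}\|f-f^\ast\|^2\big]+2\pi_t(\mathcal D^c)\,\tilde\pi\big[\|f-f^\ast\|^2\big]\le Cr_t^2e^{-I_t/2}.
\]
Hence, for every fixed $q\ge2$, we have $W_2(\pi_t,\pi_t^\circ)^2\le Cr_t^2/q$ with high probability. This is the first claim in (\ref{eq:main}).

If $v$ is drawn first and then $f\sim\pi_t^\circ$, the vector $f-f^\ast$ is Gaussian. Its modes are independent with variances $\sigma_t^f(k)+p_t^f(k)$, and its second moment is $\phi_t^2$. By (\ref{eq:gauss}) and Lemma \ref{lem:stat}(a),
\[
\E^\ast\pi_t^\circ\big[(\|f-f^\ast\|-\phi_t)^2\big]=o(r_t^2).
\]
Since $f\mapsto\|f-f^\ast\|$ is $1$-Lipschitz, the second claim in (\ref{eq:main}) follows from the first. The final statement follows from Lemma \ref{lem:stat}(b) and Chebyshev's inequality.
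\end{proof}

\begin{remark}
The setting of \citet{RR20} is $N=0$, $\lambda_k=k^2$, $\gamma_k=\gamma$. There the theorem recovers their rate without a slow manifold approximation. Note also that $\pi_t^\circ$ is built from $f^\ast$ and $v$. It describes the behaviour of $\pi_t$, but it cannot be computed from $y$.
\end{remark}

The coverage dichotomy found by \citet{KVZ11} for linear problems now carries over. Let $\overline f_t$ be the mean of $\pi_t$. Fix a credibility level in $(0,1)$, and let $\hat r_t$ be the smallest radius for which the closed ball around $\overline f_t$ has at least that posterior mass.

\begin{corollary}\label{cor:cover}
Under the assumptions of Theorem \ref{thm:main}(ii),
\[
\hat r_t^2=\sum_k\sigma_t^f(k)+o_{\rm P}(r_t^2),\qquad
\|\overline f_t-f^\ast\|^2=\sum_kp_t^f(k)+\mathsf b_t^2+o_{\rm P}(r_t^2).
\]
If $\alpha<\beta$, the coverage $\Pb^\ast(\|\overline f_t-f^\ast\|\le\hat r_t)$ tends to one uniformly over $\mathcal S_R^\beta$. If $\alpha>\beta$ and $f^\ast$ has exact regularity $\beta$, it tends to zero.
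\end{corollary}

\begin{proof}
Let $\overline f{}^\circ_t$ be the mean of $\pi_t^\circ$. Then $\|\overline f_t-\overline f{}^\circ_t\|\le W_2(\pi_t,\pi_t^\circ)=o_{\rm P}(r_t)$. Apply the second inequality in (\ref{eq:gauss}) to $f-\overline f{}^\circ_t$ under $\pi_t^\circ$. With (\ref{eq:main}), it shows that $\|f-\overline f_t\|$ is within $o_{\rm P}(r_t)$ of $(\sum_k\sigma_t^f(k))^{1/2}$ in $L^2(\pi_t)$, which gives the first expansion. Applying the same inequality to $\overline f{}^\circ_t-f^\ast$ under $\Pb^\ast$ gives the second. By Lemma \ref{lem:stat}(a),(b), the difference $\sum_k(\sigma_t^f(k)-p_t^f(k))-\mathsf b_t^2$ is eventually at least $cr_t^2$ in the first case and at most $-cr_t^2$ in the second.
\end{proof}

We next consider the state. Let $\overline u_s$ be the posterior mean of $u_s$ given $y_{(0,s]}$ under the prior $\pi_0$. Let $\overline u{}^\ast_s=\E^\ast[u_s\,|\,y_{(0,s]}]$ be the optimal filter for known drift.

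\begin{corollary}\label{cor:state}
Under Assumptions \ref{ass:model} and \ref{ass:prior},
\[
\frac1t\,\E^\ast\int_0^t\|\overline u_s-\overline u{}^\ast_s\|^2\,\dd s\le C\,t^{-2(\min\{\alpha,\beta\}+p)/(2\alpha+2p+1)} .
\]
\end{corollary}

\begin{proof}
We use the relation between relative entropy and mismatched filtering \citep{Weiss10}, and derive the inequality we need. Let $\mathsf P^\ast$ and $\mathsf P$ be the laws of $y_{(0,t]}$ under $f^\ast$ and under $f\sim\pi_0$. By (\ref{eq:evidence}) and Lemma \ref{lem:stat}(d),
\[
\KL(\mathsf P^\ast\,|\,\mathsf P)=-\E^\ast\log\pi_0[e^{\ell(h)}]\le CI_t .
\]
The innovation $\rho^{-1/2}(y-\int_0^\cdot\overline u_s\,\dd s)$ is a cylindrical Wiener process in the observation filtration under $\mathsf P$. The same holds under $\mathsf P^\ast$ with $\overline u{}^\ast$ in place of $\overline u$. For $j\in\mathbb N$ put
\[
g_s=(\overline u{}^\ast_s-\overline u_s)1_{\{\|\overline u{}^\ast_s-\overline u_s\|\le j\}},\qquad
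X=\frac1\rho\int_0^t\langle g_s,\dd y_s-\overline u_s\dd s\rangle-\frac{\|g\|_t^2}{2\rho}.
\]
Then $\mathsf P[e^X]=1$, so the variational formula for relative entropy gives $\E^\ast X\le\KL(\mathsf P^\ast\,|\,\mathsf P)$. On the other hand, $\E^\ast X=\E^\ast\|g\|_t^2/(2\rho)$. Let $j\to\infty$ and use $I_t/t\asymp n^{-2p}r_t^2$.
\end{proof}

\subsection{Minimax optimality and adaptation}\label{sec:adapt}

The rate $r_t$ is best for $\alpha=\beta$, where it equals $r_t^\ast=t^{-\beta/(2\beta+2p+1)}$. For (\ref{eq:SPDE}), regularity $\beta$ corresponds to $s=d\beta$ derivatives, and $r_t^\ast=t^{-s/(2s+4+d)}$.

To avoid having to know $\beta$, we combine two devices from the linear theory: a random regularity \citep{KSVZ16} and a random truncation \citep{Ray13}. Draw $\alpha$ from the standard exponential law and, independently, an integer $\mathsf m\ge1$ that equals $j$ with probability $2^{-j}$. Given these, let the $\langle f,e_k\rangle$ be independent ${\rm N}(0,k^{-2\alpha-1})$ variables for $k\le\mathsf m$, and zero otherwise. This \emph{hierarchical prior} depends neither on $\beta$ nor on $t$.

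\begin{theorem}\label{thm:adapt}
Let Assumption \ref{ass:model} hold. For all $\beta,R>0$ there are $c,M>0$ such that
\[
\liminf_{t\to\infty}\ \inf_{\hat f}\ \sup_{f^\ast\in\mathcal S_R^\beta}\Pb^\ast\big(\|\hat f-f^\ast\|\ge cr_t^\ast\big)>0,
\]
where the infimum is over all estimators based on $y_{(0,t]}$, and such that the posterior for the hierarchical prior satisfies
\[
\sup_{f^\ast\in\mathcal S_R^\beta}\E^\ast\,\pi_t\big(\|f-f^\ast\|>Mr_t^\ast\big)\to0 .
\]
\end{theorem}

\begin{proof}
Let $n=\lceil t^{1/(2\beta+2p+1)}\rceil$, so that $r_t^\ast\asymp n^{-\beta}$. For $\iota\in\{0,1\}^n$ put
\[
f_\iota=\eta\,n^{-\beta-1/2}\sum_{j=1}^n\iota_je_{n+j}.
\]
These drifts lie in $\mathcal S_R^\beta$ if $\eta\le2^{-\beta}R$. By Lemma \ref{lem:girsanov}, the relative entropy between any two of the observation laws is at most $C_\ast t\|A^{-1}(f_\iota-f_{\iota'})\|^2\le C\eta^2n$. For $n\ge8$, the Varshamov--Gilbert bound provides at least $2^{n/8}$ of these drifts at mutual distances at least $\eta n^{-\beta}/\sqrt8$. For small $\eta$, the lower bound follows from Fano's inequality \citep[Chapter 2]{Tsy09}.

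For the upper bound, the event $\{\mathsf m=n,\ \beta\le\alpha\le\beta+1/\log n\}$ has prior probability at least $e^{-Cn}$. On this event, the conditional variances in (\ref{eq:laplace}) satisfy $ts_k\asymp(n/k)^{2\beta+2p+1}$ for $k\le n$ and vanish for $k>n$. The terms $k\le n$ sum to $O(n)$, as in Lemma \ref{lem:stat} with $\alpha=\beta$. The others sum to at most $Ct\lambda_n^{-2}n^{-2\beta}\le Cn$. By (\ref{eq:evidence}), there is $C_1$ such that $\pi_0[e^{\ell(h)}]\ge e^{-C_1n}$ with high probability.

Take $m=jn$, with a fixed integer $j$ such that $2^{-m}\le e^{-(C_1+1)n}$. If $\mathsf m\le m$, then $U_m(h)=t\lambda_m^{-2}\|P_m^\perp f^\ast\|^2\le Cn$. If $\|f-f^\ast\|>Mr_t^\ast$, then $V_m(h)\ge cM^2n$. Lemma \ref{lem:test} gives, for large $M$,
\[
\E^\ast\Big[1_{\mathcal G_m}\pi_0\big[e^{\ell(h)}1_{\{\|f-f^\ast\|>Mr_t^\ast\}}\big]\Big]\le2^{-m}+e^{Cn-cM^2n}\le2e^{-(C_1+1)n}.
\]
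Dividing by the lower bound on $\pi_0[e^{\ell(h)}]$ completes the proof.
\end{proof}

\section{An explicit example}\label{sec:ex}

Consider on $(0,\pi)$ the equation
\[
\dd u_t=\big(\partial_x^2u_t+a\sin u_t+f^\ast\big)\dd t+\gamma^{1/2}\dd w_t,\qquad a\in\mathbb R,\ \gamma>0 .
\]
For $a=0$ this is the model of \citet{RR20}. For $a>1$ the zero state of the unforced deterministic equation is unstable, so the dynamics is not contractive. Assumptions \ref{ass:model} and \ref{ass:C1} hold for every $a$, with $\lambda_k=k^2$.

Let $\alpha<\beta$. The substitution $k=(t/\rho)^{1/(2\alpha+5)}x$ turns the first two sums in (\ref{eq:phi}) into $(\rho/t)^{2\alpha/(2\alpha+5)}$ times Riemann sums for
\[
\int_0^\infty\frac{x^4\,\dd x}{1+x^{2\alpha+5}}=\frac{\pi}{(2\alpha+5)\sin\frac{5\pi}{2\alpha+5}}=:c_\alpha,\qquad
\int_0^\infty\frac{x^4\,\dd x}{(1+x^{2\alpha+5})^2}=\frac{2\alpha}{2\alpha+5}\,c_\alpha .
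\]
The bias is negligible by Lemma \ref{lem:stat}(b). Theorem \ref{thm:main} therefore shows that a draw $f$ from the exact nonlinear filter satisfies
\[
\Big(\frac t\rho\Big)^{\frac{2\alpha}{2\alpha+5}}\|f-f^\ast\|^2\ \longrightarrow\ \frac{(4\alpha+5)\,\pi}{(2\alpha+5)^2\sin\frac{5\pi}{2\alpha+5}}
\]
in probability, whatever the values of $a$ and $\gamma$. By Corollary \ref{cor:cover}, the ratio $\|\overline f_t-f^\ast\|/\hat r_t$ of the estimation error to the credible radius converges in probability to $\sqrt{2\alpha/(2\alpha+5)}$.

\section{Conclusions}\label{sec:concl}

The agreement between the time-dependent and the stationary drift estimation problem does not depend on linearity, and it goes beyond rates. To first order in the $L^2$ norm, the posterior for the drift is unaffected by the hidden state, the model error and a bounded $C^1$ nonlinearity with bounded derivative. The best rate is minimax for each such model and is attained by a single prior.

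Our proofs use the boundedness of $N$. They cover the Allen--Cahn and Burgers equations only after a smooth cut-off of the nonlinearity. They also use model error in every mode, although its intensity may decay arbitrarily fast. We give no speed for the convergence in (\ref{eq:main}). Finally, the results concern the exact filter, and we have not studied whether ensemble Kalman--Bucy approximations share them.

\section*{Appendix: Mixing and concentration of the signal}

We prove Lemma \ref{lem:mix}. The contraction argument uses a concave distance as in \citet{Eberle16} and \citet{Zimmer17}, together with a generalised coupling as in \citet{HMS11} and \citet{BKS20}. The martingale argument for (c) follows \citet{DGW04}. For the dependence of invariant laws on the forcing, see also \citet{CKB22}. No constant below depends on $\theta$.

Let $T_s=T_s^\theta$ be the transition semigroup of (\ref{eq:mild}). We claim that
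\begin{equation}\label{eq:contract}
\Lip(T_s\psi)\le Ce^{-cs}\,\Lip(\psi).
\end{equation}
For $\delta,\eta\in(0,1]$ put $\varrho(r)=\min\{1,r/\delta\}+\eta r$, and suppose that $|\psi(x)-\psi(x')|\le\varrho(\|x-x'\|)$ for all $x,x'$. Fix $x_0,x\in H$ and $\tau\ge1$, and set
\[
r=\|x\|,\qquad\Xi=|T_\tau\psi(x_0+x)-T_\tau\psi(x_0)| .
\]
Let $u$ start at $x_0$. Lemma \ref{lem:girsanov} on $[0,\tau]$ with $h=0$ gives $T_\tau\psi(x_0+x)=\E[\Lambda\psi(u_\tau+\xi_\tau)]$, and hence
\[
\Xi\le2(\delta^{-1}+\eta)e^{-\lambda_1\tau/2}r+\big|\E[(\Lambda-1)\psi(u_\tau)]\big| .
\]
By (\ref{eq:mild}), $u_\tau=x_1+X$ with $x_1$ deterministic and $\E\|X\|^2\le C$, uniformly in $x_0$ and $\tau$. Subtracting $\psi(x_1)$ and using $\E(\Lambda-1)^2\le e^{C_\ast r^2}-1$, we find
\[
\big|\E[(\Lambda-1)\psi(u_\tau)]\big|\le C_1r\qquad\text{for }r\le1 .
\]
For a second bound, note that the measures $(\Lambda-1)^+\cdot\Pb$ and $(\Lambda-1)^-\cdot\Pb$ have the same mass, namely the total variation distance ${\rm TV}$ between $\Pb$ and $\Lambda\cdot\Pb$. The Bretagnolle--Huber inequality \citep[Lemma 2.6]{Tsy09} states that ${\rm TV}\le1-\frac12e^{-\KL}$, and here $\KL\le C_\ast r^2$. Integrate $|\psi(x_1+X)-\psi(x_1+X')|\le1+\eta\|X\|+\eta\|X'\|$ against the product of the two measures, divided by their common mass. This gives
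\[
\big|\E[(\Lambda-1)\psi(u_\tau)]\big|\le{\rm TV}+\eta\,\E\big[|\Lambda-1|\,\|X\|\big]\le1-\tfrac12e^{-C_\ast r^2}+C_1\eta e^{C_\ast r^2}.
\]
The constant $C_1\ge1$ does not depend on $\delta,\eta,\tau$. Choose successively
\[
\delta=\frac1{4C_1},\qquad R_1=\max\{1,8B\varepsilon_0\},\qquad c_1=\frac18e^{-C_\ast R_1^2},\qquad\eta=\frac{c_1}{C_1}e^{-C_\ast R_1^2},
\]
and then $\tau$ with $2(\delta^{-1}+\eta)e^{-\lambda_1\tau/2}R_1\le c_1$. There are three cases.
\begin{itemize}
\item If $r\le\delta$, the first bound gives $\Xi\le\varrho(r)/2$.
\item If $\delta\le r\le R_1$, the second bound gives $\Xi\le1-2c_1\le(1-2c_1)\varrho(r)$.
\item If $r\ge R_1$, drive both solutions by the same noise. By (\ref{eq:mild}), their distance at time $\tau$ is at most $e^{-\lambda_1\tau}r+2B\varepsilon_0\le r/2$. Thus $\Xi\le1+\eta r/2\le\frac{1+\eta R_1/2}{1+\eta R_1}\varrho(r)$.
\end{itemize}
So $T_\tau$ strictly contracts the Lipschitz seminorm associated with $\varrho$. This seminorm is equivalent to the usual one, since $\eta r\le\varrho(r)\le(\delta^{-1}+\eta)r$. Iteration and (\ref{eq:gronwall}) prove (\ref{eq:contract}).

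By Kantorovich duality, $W_1(\mu T_s,\mu'T_s)\le Ce^{-cs}W_1(\mu,\mu')$. Banach's fixed point theorem yields $\mu_\theta$, and its moment bound follows from (\ref{eq:mild}) as $s\to\infty$. With (\ref{eq:gronwall}) we obtain (b). Now fix $s$ with $Ce^{-cs}\le1/2$. Again by (\ref{eq:gronwall}),
\begin{align*}
W_1(\mu_\theta,\mu_{\theta'})&\le W_1(\mu_\theta T_s^\theta,\mu_{\theta'}T_s^\theta)+W_1(\mu_{\theta'}T_s^\theta,\mu_{\theta'}T_s^{\theta'})\\
&\le\tfrac12W_1(\mu_\theta,\mu_{\theta'})+C_s\|\theta-\theta'\| .
\end{align*}
This proves (a) for $\mu_\theta$, and (\ref{eq:gronwall}) transfers it to $\nu_\theta$.

For (c), let $(\mathfrak F_s)$ be the filtration of $w$. The functions $\psi_i(x)=\E[\Psi_i(u^{(0)})\,|\,u_0=x]$ are $C$-Lipschitz by (\ref{eq:gronwall}). By (\ref{eq:contract}), so are the functions $g_j=\sum_{j<i<m}T_{i-j-1}\psi_i$. By the Markov property, the martingale increment $\E[S\,|\,\mathfrak F_{j+1}]-\E[S\,|\,\mathfrak F_j]$ equals
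\[
\Psi_j(u^{(j)})+g_j(u_{j+1})
\]
minus its conditional mean given $\mathfrak F_j$. Restart (\ref{eq:mild}) at time $j$. The displayed variable then differs from an $\mathfrak F_j$-measurable one by at most $C(1+\sup_{r\le1}\|z'_r\|)$, where $z'$ is a copy of $z$ that is independent of $\mathfrak F_j$. This bound has Gaussian tails by Fernique's theorem. Each increment therefore has conditional moment generating function at most $e^{Cq^2}$, and (c) follows by successive conditioning. \qed

\end{document}
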